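# Bernoullisation: keep the variance!

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernoullisation turns each sample from a law on $[0,1]$ into one coin with the same mean $p$. It lets algorithms for Bernoulli bandits run on bounded costs, but discards the benefit of low noise. We determine how many samples the conversion really needs. If the unknown variance is $V$ and $v=p(1-p)$, then simulating $t$ independent coins to small total variation error $\delta$ takes order $\min\{t,\ tV/v+\sqrt{t\log(1/\delta)/v}\}$ samples, and the optimal constant on $tV/v$ tends to one as $\delta\to0$. Our converter tosses coins whose "probabilities" may lie outside $[0,1]$. It wraps any bandit algorithm, and it upgrades the first-order regret bound based on the localised eluder dimension to a second-order bound with unknown variances.

## 1 Introduction

We ask how many samples from an unknown law $P$ on $[0,1]$ are needed to simulate $t$ independent coins whose bias is the mean $p$ of $P$. Let $V$ be the variance of $P$, let $v=p(1-p)$ be the variance of a coin, and let $\delta\le\min\{1/25,1/\log(3t)\}$ be the permitted total variation error. We show that, up to universal constants, the answer is
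$$
\min\Big\{t,\ \ \frac{tV}{v}+\sqrt{\frac{t\log(1/\delta)}{v}}\Big\}. \tag{1}
$$

The question comes from a remark of Bakhtiari et al. (2025). They note that replacing each cost $Y$ with a $\mathrm{Bernoulli}(Y)$ coin carries first-order regret bounds from logistic bandits over to bounded costs, at the price of all adaptivity to the variance. Costs identically equal to $1/2$, for instance, become maximally noisy.

To avoid this loss, a low-noise sample must yield many coins. The obvious method is to estimate $p$ from $n$ samples and toss $t$ coins with the estimated bias. This inflates the variance of the number of heads by the factor $1+(t-1)V/(nv)$, so it fails when $n$ is of order $tV/v$. We remove the excess variance by allowing negative probabilities in an intermediate step.

Our contributions are as follows.

1. *Signed Bernoullisation.* One polynomial-time procedure, knowing nothing about $P$, attains (1) with leading constant arbitrarily close to one (Theorem 3).
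2. *Matching lower bounds.* Both terms of (1) are necessary at every $P$, as is the leading constant. With no error allowed, at most half of the samples can be saved (Theorem 4).
3. *A black-box reduction.* Any Bernoulli bandit algorithm can be run on bounded costs with its number of pulls of each action reduced according to (1) (Corollary 5 and Theorem 6).
4. *Localised second-order regret.* In the bandit bound of Bakhtiari et al., the optimal total cost can be replaced with the total variance. For logistic models the leading term stays free of the curvature constant $\kappa$ (Theorem 7).

### 1.1 Related work

*Bernoullisation.* The one-for-one conversion was used by Agrawal and Goyal (2012) for Thompson sampling. Adaptivity to the noise has instead been obtained by redesigning the algorithm (Audibert et al., 2009; Riou and Honda, 2020).

*Bernoulli factories.* These exactly simulate a single output whose law is a function of unknown means (Keane and O'Brien, 1994; Nacu and Peres, 2005). Bounded inputs are handled by the one-for-one conversion (Dughmi et al., 2017).

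*Sample amplification and signed kernels.* The closest problem is that of Axelrod et al. (2020, 2022), who turn $n$ samples into slightly more from the same law. Our inputs are nonparametric, the gain is unbounded and the error is exponentially small. Taking the positive part of a signed kernel is an idea used by Lou et al. (2024) for reductions between statistical models. Local limit theorems for signed convolutions are classical (see Diaconis and Saloff-Coste, 2014), and our Lemma 1 is a finite-sample estimate of that kind.

*Second-order bounds.* Let $\Lambda_n$ be the total variance. With unknown variances, Zhao et al. (2023) obtain regret $\tilde O(d\sqrt{\Lambda_n}+d)$ for linear means. For a general class $\mathcal F$, Jia et al. (2024) and Pacchiano (2024) obtain the leading term $d_{\rm elu}\sqrt{\Lambda_n\log|\mathcal F|}$, where $d_{\rm elu}$ is the global eluder dimension. Wang et al. (2024) obtain square-root dependence given a model of the whole distribution. Our bound has the square root of a localised dimension and models only the mean. Those works allow changing contexts, which we do not.

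## 2 Background on coins & Bernoullisers

We write $\mathrm{kl}(p,q)$ for the Bernoulli relative entropy and $x_\pm=\max\{\pm x,0\}$. The letter $C$ denotes a universal constant that may change between occurrences.

**Definition.** A *Bernoulliser* reads i.i.d. samples $Y_1,Y_2,\dots$ from $P$ one at a time, may use independent randomness, and emits bits $B_1,B_2,\dots$. It emits $B_t$ after reading $N_t$ samples, where $N_t$ is an almost surely finite stopping time. It is *$\delta$-accurate* if, for every law $P$ on $[0,1]$, the law of the entire sequence $(B_t)_{t\ge1}$ is within total variation distance $\delta$ of that of independent $\mathrm{Bernoulli}(p)$ variables.

Ordinary Bernoullisation is $0$-accurate with $N_t=t$. We always have $V\le v$. Upper bounds that divide by $v$ are read as infinite when $v=0$.

## 3 The signed Bernoulliser

Coins are made in blocks. A block reads only a fraction $\alpha$ of its samples and compensates by importance weighting.

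> **Algorithm 1** (one block). **Input:** size $m$, centre $\hat p\in[0,1]$, rate $\alpha\in(0,1]$.
>
> 1. Independently for each $i\le m$: with probability $\alpha$, read a fresh sample $Y$ and set $Z_i=\hat p+(Y-\hat p)/\alpha$. Otherwise set $Z_i=\hat p$.
> 2. Expand $\prod_{i=1}^m(1-Z_i+Z_ix)=\sum_{k=0}^m r_kx^k$.
> 3. Draw $K=k$ with probability proportional to $(r_k)_+$.
> 4. Emit a uniformly random binary word of length $m$ with $K$ ones.

A block takes $O(m^2)$ arithmetic operations. Since $\mathbb EZ_i=p$, the expectation of $r_k$ is exactly the $\mathrm{Binomial}(m,p)$ probability of $k$. For $\alpha=1$ all $r_k$ are nonnegative, so the output is exact.

For $\alpha<1$ the $Z_i$ may lie far outside $[0,1]$, and $(r_k)$ is a signed law of total mass one. Its variance is $\sum_iZ_i(1-Z_i)$, which for $\hat p=p$ has expectation $m(v-V/\alpha)$. The next lemma says that a sufficiently positive variance makes the negative mass exponentially small. This is the source of the threshold $\alpha=V/v$.

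**Lemma 1** (Signed coins). *Let $M\ge1$, $z_1,\dots,z_m\in[-M,M]$ and $w_i=z_i(1-z_i)$. Suppose that $s^2:=\sum_iw_i\ge\gamma\sum_i|w_i|>0$ for some $\gamma\in(0,1]$, and put $h=\gamma/(32M)$. If $hs\ge30$, then the coefficients $r_k$ of $\prod_i(1-z_i+z_ix)$ satisfy*
$$
\sum_k(r_k)_-\le e^{-h^2s^2/11}.
$$

**Proposition 2** (Accuracy of a block). *Let $\epsilon\in(0,1)$, and suppose that $|\hat p-p|\le v$ and $V+(\hat p-p)^2\le(1-\epsilon)\alpha v$. For a universal constant $C_0$, the output of Algorithm 1 is within total variation distance*
$$
C_0\exp(-\epsilon^3\alpha^2mv/C_0)
$$
*of $m$ independent $\mathrm{Bernoulli}(p)$ variables.*

Both results are proved in Appendix A. It remains to choose $\hat p$ and $\alpha$ from data. Fix a universal $C_1\ge2$ such that $C_0\exp(-0.9\,C_1^2L/C_0)\le e^{-L}$ for all $L\ge1$.

> **Algorithm 2** (the signed Bernoulliser). **Input:** $\epsilon\in(0,1/10]$, $\delta\in(0,1)$.
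>
> For $j=1,2,\dots$, with $t_j$ the number of coins emitted so far:
>
> 1. Set $m=m_j=\lfloor\epsilon t_j\rfloor+1$ and $L=L_j=\log(10j^3/\delta)$.
> 2. Grow a fresh pilot sample through the sizes $n=2,4,8,\dots$. From its mean $\hat p_n$ and unbiased sample variance $\hat V_n$, compute $\hat v_n=\hat p_n(1-\hat p_n)$, $u_n=\hat V_n^{1/2}+2\sqrt{L/n}$ and
> $$\alpha_n=1\wedge\max\Big\{\frac{u_n^2}{(1-3\epsilon)\hat v_n},\ C_1\sqrt{\frac{L}{\epsilon^3m\hat v_n}}\Big\},$$
> with $\alpha_n=1$ if $\hat v_n=0$. Stop as soon as $n\ge\epsilon m\alpha_n$.
> 3. Run Algorithm 1 with inputs $(m,\hat p_n,\alpha_n)$.

## 4 The optimal cost of Bernoullisation

**Theorem 3** (Upper bound). *Algorithm 2 is $\delta$-accurate and always satisfies $\sqrt{\epsilon t}\le N_t\le4t$. For every $P$, with probability at least $1-\delta$, for all $t\ge1$,*
$$
N_t\le(1+17\epsilon)\frac{tV}{v}+\frac{C}{\epsilon^2}\sqrt{\frac tv\log\frac{\log(3t)}{\epsilon\delta}}\,.
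$$

The proof is in Appendix B. For costs identically $1/2$, the theorem makes $\tilde\Omega(n^2)$ coins from $n$ samples. Their average is within $\tilde O(1/n)$ of the mean, compared with order $1/\sqrt n$ for ordinary Bernoullisation.

### 4.1 Why some error is needed: lower bounds

**Theorem 4** (Lower bounds). *Fix a $\delta$-accurate Bernoulliser with $\delta\le1/25$, and any $P$ with $0<p<1$.*

1. *If $\mathbb P(N_t\le n)\ge3/4$ under $P$, then $Cn$ is at least the quantity in (1).*
2. *If $\mathbb P(N_t\le\rho t)\ge1-\delta$ for infinitely many $t$, then $\rho\ge(1-18\delta)V/v$.*
3. *If $\delta=0$, then $\mathbb EN_t\ge t\max\{p,1-p\}$ for all $t$.*

The proof is in Appendix C. Theorem 3 with $\epsilon=1/10$, together with part 1, establishes (1).

Part 3 shows that the loss of adaptivity noted by Bakhtiari et al. is unavoidable for every *exact* conversion. An exponentially small error removes it: order $tV/v$ samples suffice even when $\log(1/\delta)$ is as large as $tV^2/v$.

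## 5 Second-order regret bounds for bandits

Each action $a\in\mathcal A$ has a cost law on $[0,1]$ with mean $\eta(a)$ and variance $V_a$. Put $v_a=\eta(a)(1-\eta(a))$, $\eta_\star=\min_a\eta(a)$ and $\Delta_a=\eta(a)-\eta_\star$. If $a$ receives $n_a$ of the first $n$ pulls, the regret and total variance are
$$
R_n=\sum_an_a\Delta_a\qquad\text{and}\qquad\Lambda_n=\sum_an_aV_a .
$$

### 5.1 Wrapping a Bernoulli algorithm

Let $\mathtt A$ be any algorithm for Bernoulli costs. To *wrap* it, give the $k$th distinct action it requests a copy of Algorithm 2 with accuracy $\delta/(4k^2)$. Answer each request with the next coin of that action, and pull the action only when its Bernoulliser needs a sample. We call the requests *rounds*, and write $A_t$ for the action requested in round $t$.

**Corollary 5** (Emulation). *The wrapped algorithm can be coupled with a run of $\mathtt A$ on the Bernoulli bandit with means $\eta$ so that, with probability at least $1-\delta$, all requests and answers agree, and at all times*
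$$
n_a\le(1+17\epsilon)\frac{m_aV_a}{v_a}+\frac{C}{\epsilon^2}\sqrt{\frac{m_a}{v_a}\log\frac{t}{\epsilon\delta}}\qquad\text{for all }a .
$$
*Here $t$ is the number of rounds begun, and $m_a$ of them request $a$. Moreover, $n_a\le4m_a$ always.*

Hence any guarantee on the decisions of $\mathtt A$, such as identifying the best action, is inherited with extra failure probability $\delta$. The absence of spare logarithms matters here. For fixed $\epsilon$, with $L$ the logarithm above, a request count $m_a=O(Lv_a/\Delta_a^2)$ becomes a pull count $O(LV_a/\Delta_a^2+L/\Delta_a)$. This is the form of the UCB-V bound of Audibert et al. (2009).

From now on, take $\epsilon=1/10$, fix the number of pulls $n$, and set $T=10n^2+1$.

**Theorem 6** (From first to second order). *Suppose that, on the Bernoulli bandit, with probability at least $1-\delta'$ there is a set $I$ containing all but $J$ of the first $T$ rounds such that*
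$$
\sum_{t\in I}\mathrm{kl}(\eta(A_t),\eta_\star)\le\Gamma\qquad\text{and}\qquad|\{A_t:t\in I\}|\le k .
$$
*Then, with probability at least $1-\delta-\delta'$, the wrapped algorithm satisfies*
$$
R_n\le C\big(\sqrt{\Gamma\Lambda_n}+\sqrt{\Gamma k\log(T/\delta)}+\Gamma+J\big).
$$

The bound on the relative entropies is the usual route to first-order regret. The bound on $k$ says that $\mathtt A$ reuses its actions.

### 5.2 Regret with the localised eluder dimension

We use the setting of Bakhtiari et al. with the log-loss $\ell$. A known class $\mathcal F$ of functions $\mathcal A\to[0,1]$ contains $\eta$. The excess losses $\phi_f(y,a)=\ell(y,f(a))-\ell(y,\eta(a))$ satisfy $|\phi_f|\le b$, and their expectations are $\bar\phi_f(a)=\mathrm{kl}(\eta(a),f(a))$.

Their localised eluder dimension $\dim^\sigma(\omega_0)$ is the greatest length of a sequence $(a_t)$ with the following property: for some $\omega\in[\omega_0,\sigma]$, each $t$ admits an $f\in\mathcal F$ with $\sum_{i<t}\bar\phi_f(a_i)\le\omega<\bar\phi_f(a_t)$.

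Let $\mathcal N$ be the uniform $1/T$-covering number of $\{\phi_f\}$, write $B_i$ for the answer in round $i$, and put
$$
\beta=\tfrac52+15(3b+4)\log(\mathcal NT/\delta),\qquad D_t(f)=\sum_{i<t}\ell(B_i,f(A_i))-\inf_{g\in\mathcal F}\sum_{i<t}\ell(B_i,g(A_i)).
$$
Their algorithm, $\ell$-UCB, picks $(f_t,A_t)$ to minimise $f(a)$ subject to $D_t(f)\le\beta$; we assume that minimisers exist. *Lazy $\ell$-UCB* does so only when $t=1$ or $D_t(f_{t-1})>3\beta$, and otherwise keeps its previous pair.

**Theorem 7** (Localised second-order regret). *Fix $\sigma\in[1/T,b]$ and let*
$$
\Gamma^\sigma=1+b+\beta+\big(b+8\beta\log(1+bT)\big)\dim^\sigma(1/T).
$$
*With probability at least $1-3\delta$, wrapped lazy $\ell$-UCB satisfies*
$$
R_n\le C\Big(\sqrt{\Gamma^\sigma\Lambda_n}+\Gamma^\sigma+\big(\tfrac{\beta}{\sigma}+1\big)\dim^\sigma(\sigma)\Big).
$$

This is the bound of Bakhtiari et al. with $\Lambda_n$ in place of $n\eta_\star$, and with the complexities evaluated at $T$ rather than $n$. Since $\Lambda_n\le n\eta_\star+R_n$, it also implies a first-order bound. The algorithm knows neither $\sigma$ nor the variances.

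**Corollary 8** (Logistic means). *Let $\eta(a)=1/(1+e^{-\langle a,\theta_\star\rangle})$, with actions in the unit ball of $\mathbb R^d$ and $\|\theta_\star\|\le S$ for a known $S\ge1$. Put $\kappa=3e^S$ and $L=\log(3Sn/\delta)$. For arbitrary cost laws on $[0,1]$ with these means, with probability at least $1-3\delta$,*
$$
R_n\le C\big(d\sqrt{SL^3\Lambda_n}+\kappa Sd^2L^3\big).
$$

The results of this section are proved in Appendix D.

## 6 Conclusion

A bounded sample is worth $v/V$ coins in the long run, provided that the conversion may err with small probability. Signed Bernoullisation realises this rate at the optimal finite-sample cost, so variance adaptivity can be added to a bandit algorithm from the outside.

There are three limitations. Our universal constants are large, we do not know whether the iterated logarithm in Theorem 3 is needed, and the wrapper saves pulls only on actions that are requested repeatedly.

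## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.
- B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz and C. Szepesvári. Eluder dimension: localise it! *NeurIPS*, 2025. Corrected version: arXiv:2601.09825.
- P. Diaconis and L. Saloff-Coste. Convolution powers of complex functions on $\mathbb Z$. *Mathematische Nachrichten*, 2014.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143, 2017.
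- Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- A. Pacchiano. Second order bounds for contextual bandits with function approximation. Preprint, 2024.
- C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus and W. Sun. More benefits of being distributional: second-order bounds for reinforcement learning. *ICML*, 2024.
- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*, 2023.

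# Appendices

## A Analysis of one block

### A.1 Proof of Lemma 1

We show that the central coefficients are positive and that the others are small.

**The cumulant function.** Let $G(x)=\prod_i(1-z_i+z_ix)$. For complex $|\zeta|\le h$, put $y_i=z_i(e^\zeta-1)$, so that $|y_i|\le2Mh\le1/16$. Then $\psi(\zeta)=\sum_i\log(1+y_i)$ is analytic on this disc, $G(e^\zeta)=e^{\psi(\zeta)}$, and
$$
\psi''(\zeta)=\sum_iw_i\frac{e^\zeta}{(1+y_i)^2},\qquad
\Big|\frac{e^\zeta}{(1+y_i)^2}-1\Big|\le\frac{2h+2|y_i|+|y_i|^2}{(15/16)^2}\le8Mh=\frac\gamma4 .
$$
This gives the first bound below, and Cauchy's estimate then gives the second:
$$
|\psi''(\zeta)-s^2|\le s^2/4\quad(|\zeta|\le h),\qquad|\psi'''(\zeta)|\le s^2/h\quad(|\zeta|\le3h/4). \tag{2}
$$

**Tilting.** For real $|\lambda|\le h/2$, let $\varphi_\lambda(\theta)=G(e^{\lambda+\mathrm i\theta})/G(e^\lambda)$. Fourier inversion gives
$$
r_k=e^{\psi(\lambda)-\lambda k}\,\frac1{2\pi}\int_{-\pi}^{\pi}\varphi_\lambda(\theta)e^{-\mathrm ik\theta}\,d\theta. \tag{3}
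$$
We have $\varphi_\lambda(\theta)=\prod_i(1-q_i+q_ie^{\mathrm i\theta})$, where the real numbers $q_i=z_ie^\lambda/(1-z_i+z_ie^\lambda)$ satisfy $\sum_iq_i(1-q_i)=\psi''(\lambda)$. For *every* real $q$,
$$
|1-q+qe^{\mathrm i\theta}|^2=1-2q(1-q)(1-\cos\theta)\le e^{-2q(1-q)(1-\cos\theta)}.
$$
Using (2) and $1-\cos\theta\ge2\theta^2/\pi^2$, we obtain
$$
|\varphi_\lambda(\theta)|\le e^{-s^2\theta^2/7}\qquad(|\theta|\le\pi). \tag{4}
$$

**Central coefficients.** If $\psi'(-h/2)\le k\le\psi'(h/2)$, choose $|\lambda|\le h/2$ with $\psi'(\lambda)=k$. For $|\theta|\le h/4$, Taylor's theorem and (2) give
$$
\varphi_\lambda(\theta)e^{-\mathrm ik\theta}=e^{-\psi''(\lambda)\theta^2/2+E},\qquad|E|\le\frac{s^2|\theta|^3}{6h}\le\frac{s^2\theta^2}{24}.
$$
On this range the integrand in (3) therefore differs from $e^{-\psi''(\lambda)\theta^2/2}$ by at most $\frac{s^2|\theta|^3}{6h}e^{-s^2\theta^2/3}$. This difference integrates to at most $3/(2hs^2)$.

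For $|\theta|>h/4$, both functions are bounded in modulus by $e^{-s^2\theta^2/7}$, whose integral over that region is at most $28/(hs^2)$. Hence the integral in (3), which is real, is at least
$$
\sqrt{2\pi/\psi''(\lambda)}-\frac{58}{hs^2}\ge\frac2s-\frac{58}{30s}>0 .
$$

**Remaining coefficients.** For $k>\psi'(h/2)$, take $\lambda=h/2$. By (3) and (4), $|r_k|\le e^{\psi(\lambda)-\lambda k}/s$. Also,
$$
\psi(\lambda)-\lambda\psi'(\lambda)=-\int_0^\lambda x\psi''(x)\,dx\le-\tfrac3{32}h^2s^2 .
$$
Summing a geometric series of ratio $e^{-h/2}$ bounds the total of these $|r_k|$ by $\frac4{hs}e^{-3h^2s^2/32}$. The range $k<\psi'(-h/2)$ is treated identically with $\lambda=-h/2$. Since $hs\ge30$, the lemma follows. ∎

### A.2 Proof of Proposition 2

Put $X=\epsilon^3\alpha^2mv$. Taking $C_0\ge10^9$ makes the claim trivial unless $X\ge10^9$, which we now assume. In particular $mv\ge1$.

Since $\sum_kr_k=1$, normalising $r_+$ gives a probability vector at $\ell_1$-distance $2\|r_-\|_1$ from $r$. The mean of $r$ is the binomial law, and independent coins are uniformly arranged given their sum. So the total variation error is at most $\mathbb E\|r_-\|_1$.

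**The good event.** Let $Z$ be distributed as $Z_i$ and let $W=Z(1-Z)$. Both $|Z|$ and $|1-Z|$ are at most $1/\alpha$, and
$$
\bar w:=\mathbb EW=v-\operatorname{Var}Z\ge v-\mathbb E(Z-\hat p)^2=v-\frac{V+(\hat p-p)^2}{\alpha}\ge\epsilon v .
$$
We have $W_+\le Z_+$, and $Z\le Y/\alpha$ when a sample is read. Thus $\mathbb EW_+\le p+\hat p$, and by symmetry $\mathbb EW_+\le2-p-\hat p$. It follows that $\mathbb EW_+\le2\min\{p,1-p\}+v\le5v$.

As $\bar w\ge0$, we get $\mathbb E|W|\le10v$ and $\mathbb EW^2\le10v/\alpha^2$. By Bernstein's inequality, the event
$$
\mathcal E=\Big\{\sum_iZ_i(1-Z_i)\ge\epsilon mv/2,\quad\sum_i|Z_i(1-Z_i)|\le11mv\Big\}
$$
fails with probability at most $2e^{-X/(83\epsilon)}$. On $\mathcal E$, Lemma 1 applies with $M=1/\alpha$ and $\gamma=\epsilon/22$, for which $h^2s^2\ge10^{-6}X$. There, $\|r_-\|_1\le\exp(-10^{-6}X/11)$.

**The bad event.** Off $\mathcal E$ the signed law may have very large mass, so we need a moment bound. Consider $m$ independent pairs of bits, each with law
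$$
\mathbb P(1,1)=\mathbb EZ^2,\qquad\mathbb P(0,0)=\mathbb E(1-Z)^2,\qquad\mathbb P(1,0)=\mathbb P(0,1)=\bar w .
$$
This is a probability law because $\bar w\ge0$. Let $K_1,K_2$ be the two coordinate sums, each of which is $\mathrm{Binomial}(m,p)$. Expanding the square shows that
$$
\mathbb Er_k^2=\mathbb P(K_1=K_2=k).
$$

Let $\bar K=(K_1+K_2)/2$, and let $D\sim\mathrm{Binomial}(m,2\bar w)$ count the unequal pairs. Given $(\bar K,D)$, those pairs are oriented independently and fairly. So $K_1=K_2$ has conditional probability at most $(1+D)^{-1/2}$.

Put $g(k)=1+(k-mp)^2/(mv)$. We have
$$
\sum_k\frac1{g(k)}\le1+\pi\sqrt{mv}\le5\sqrt{mv},\qquad\mathbb Eg(\bar K)^2\le9,\qquad\mathbb E\frac1{1+D}\le\frac1{2m\bar w},
$$
where the middle bound uses $\mathbb E(\bar K-mp)^4\le\mathbb E(K_1-mp)^4\le4(mv)^2$. Applying Cauchy–Schwarz twice,
$$
\mathbb E\|r\|_1^2\le5\sqrt{mv}\sum_kg(k)\,\mathbb Er_k^2\le5\sqrt{mv}\;\mathbb E\frac{g(\bar K)}{\sqrt{1+D}}\le\frac{15\sqrt{mv}}{\sqrt{2m\bar w}}\le\frac{11}{\sqrt\epsilon}.
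$$
Since $e^{-y/\epsilon}\le\epsilon e^{-y}$ for $y\ge1$, a third application gives
$$
\mathbb E[\|r\|_1;\mathcal E^c]\le\big(22\,\epsilon^{-1/2}e^{-X/(83\epsilon)}\big)^{1/2}\le5e^{-X/166}.
$$
Adding the contributions of the two events proves the proposition. ∎

## B Proof of the upper bound, Theorem 3

We may regard each pilot and each run of Algorithm 1 as having its own independent stream of samples. Fix a block $j$, and write $m=m_j$ and $L=L_j$.

**Deterministic bounds.** The pilot stops at a size $n\le\max\{2,2\epsilon m\}$, so the block reads at most $3m$ samples. The stopping rule also gives $n\ge\max\{2,\min\{\epsilon m,\sqrt m\}\}\ge\sqrt{\epsilon m}$. If coin $t$ lies in block $j$, then $t\le t_{j+1}\le(1+\epsilon)t$. Summing over blocks yields $\sqrt{\epsilon t}\le N_t\le4t$.

**The pilot event.** Theorem 10 of Maurer and Pontil (2009) states that, for $n\ge2$ i.i.d. samples in $[0,1]$, we have $|\hat V_n^{1/2}-V^{1/2}|\le\sqrt{2L/(n-1)}$ with probability at least $1-2e^{-L}$. Since $m_j\le2^{j-1}$, there are at most $j$ possible pilot sizes. Adding Bernstein's inequality, with probability at least $1-4je^{-L}$ all of them satisfy
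$$
\sqrt V\le u_n\le\sqrt V+4\sqrt{L/n},\qquad|\hat p_n-p|\le\sqrt{2VL/n}+L/n\le2u_n\sqrt{L/n}. \tag{5}
$$

**Accuracy.** Condition on a pilot satisfying (5), and drop the subscript at the stopping size. If $\alpha=1$, the block is exact. Otherwise $u^2\le(1-3\epsilon)\alpha\hat v$, $n\ge\epsilon m\alpha$ and $C_1^2L\le\epsilon^3\alpha^2m\hat v$. Therefore
$$
(\hat p-p)^2\le\frac{4u^2L}{n}\le\frac{4\hat vL}{\epsilon m}\le(\epsilon\alpha\hat v)^2 .
$$
Thus $v\ge(1-\epsilon)\hat v$ and $|\hat p-p|\le v$. Moreover,
$$
V+(\hat p-p)^2\le(1-2\epsilon)\alpha\hat v\le(1-\epsilon)\alpha v,\qquad\epsilon^3\alpha^2mv\ge0.9\,C_1^2L. \tag{6}
$$
By Proposition 2, the conditional error is at most $e^{-L}$. The error of block $j$ is then at most $(4j+1)e^{-L_j}\le\delta/(2j^2)$. The blocks are independent, so coupling each of them with ideal coins proves $\delta$-accuracy.

**Cost of a block.** Suppose that $v>0$, and let $F=\sqrt{mL/(\epsilon^3v)}\ge2$. We claim that, except with probability $(4j+1)e^{-L}$, the number of samples read by the block is at most
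$$
(1+14\epsilon)\,mV/v+CF. \tag{7}
$$
If $F\ge m/4$, this follows from the bound $3m$. So assume that $F<m/4$ and that (5) holds.

At stopping we have $\alpha m\ge F$, by (6) if $\alpha<1$ and trivially otherwise. The stopping size is therefore at least $\epsilon F$. For any pilot size $n\ge\epsilon F$, we have $L/n\le\epsilon^2Fv/m$. Then (5) and $V\le v$ give $|\hat p_n-p|\le\epsilon v$, and hence $\hat v_n\ge(1-\epsilon)v$. They also give
$$
u_n^2\le(1+\epsilon)V+\frac{32L}{\epsilon n}\le(1+\epsilon)V+\frac{32\epsilon Fv}{m}.
$$
Consequently $m\alpha_n\le H:=(1+8\epsilon)mV/v+CF$ for all such $n$, where we take $C\ge1$. The pilot thus stops at a size at most $2+2\epsilon H$.

By Bernstein's inequality, Algorithm 1 reads at most $(1+\epsilon)H+L/\epsilon$ samples, except with probability $e^{-L}$. Since $L/\epsilon=\epsilon^2F^2v/m\le F$, the claim (7) follows.

**Summing.** With probability at least $1-\delta$, (7) holds in every block. Let coin $t$ lie in block $j$. Since $t_{i+1}\le2m_i/\epsilon$,
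$$
\sum_{i\le j}\sqrt{m_i}\le\sqrt{2/\epsilon}\,\sum_{i\le j}\frac{m_i}{\sqrt{t_{i+1}}}\le2\sqrt{2t_{j+1}/\epsilon}\le3\sqrt{t/\epsilon}.
$$
Also $t_2=1$ and $t_{i+1}\ge(1+\epsilon)t_i$, so $j\le2+2\epsilon^{-1}\log t$ and $L_j\le C\log(\log(3t)/(\epsilon\delta))$. Sum (7) over the blocks $i\le j$, using $(1+14\epsilon)(1+\epsilon)\le1+17\epsilon$. ∎

## C Proof of the lower bounds, Theorem 4

For $h>0$, let $Q$ be a law on $[0,1]$ with mean $p+h$. The event
$$
E=\Big\{N_t\le n,\ \ \frac1t\sum_{i\le t}B_i\le p+\frac h2\Big\}
$$
is determined by the first $n$ samples and the internal randomness. We use two choices of $Q$.

- *Mixture.* If $p\le1/2$ and $h\le1/4$, mix $P$ with the point mass at $1$, giving the latter weight $h/(1-p)\le2h$. Then $\mathrm{KL}(P,Q)\le-\log(1-2h)\le4h$.
- *Tilt.* If $h\le V/2$, take $dQ=(1+h(y-p)/V)\,dP$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathrm{KL}(P,Q)\le h^2/V$.

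**Part 1.** The events $\{N_t=0,B_1=1\}$ and $\{N_t=0,B_1=0\}$ have probabilities that do not depend on the input law. Taking the point masses at $0$ and $1$ as inputs shows that $\mathbb P(N_t=0)\le2\delta$. Hence $n\ge1$, which settles the case $t<3\cdot2^{11}$.

For larger $t$, assume by symmetry that $p\le1/2$. For $3\le x\le\min\{\log(1/\delta),2^{-11}t\}$, let
$$
h=16\big(\sqrt{vx/t}+x/t\big)\le1/4 .
$$
Chebyshev's inequality and accuracy give $\mathbb P_P(E)\ge\frac34-\frac1{64}-\delta\ge\frac23$. The Chernoff bound, with $p+h\le2v+h$, gives
$$
\mathbb P_Q(E)\le\exp\Big(-\frac{th^2}{8(p+h)}\Big)+\delta\le2e^{-x}.
$$
By data processing,
$$
n\,\mathrm{KL}(P,Q)\ge\tfrac23(x-\log2)-\log2\ge x/4 .
$$
The mixture, with the largest allowed $x$, yields
$$
Cn\ge\min\big\{t,\sqrt{t\log(1/\delta)/v}\big\}. \tag{8}
$$

It remains to show that $Cn\ge tV/v$. Take $x=3$. If $h\le V/2$, then $3/t\le v$ and so $h\le32\sqrt{3v/t}$. The tilt gives $n\ge3V/(4h^2)\ge tV/(Cv)$.

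If $h>V/2$, then $tV/v\le C\sqrt{t/v}$. This follows from the formula for $h$ when $tv\ge1$, and from $V\le v$ otherwise. Since also $tV/v\le t$, the bound (8) suffices.

**Part 2.** We may assume that $V>0$ and $0<\rho<V/v$. Use the tilt with $h=\sqrt{v/t}$ and $n=\lfloor\rho t\rfloor$, and let $t\to\infty$ along the given values. Put $\tau^2=\rho v/V$, and let $\Phi$ be the standard normal distribution function.

A Taylor expansion and the central limit theorem show that $\log(dQ^n/dP^n)$ converges under $P$ to a normal law with mean $-\tau^2/2$ and variance $\tau^2$. Hence $\mathrm{TV}(P^n,Q^n)\to2\Phi(\tau/2)-1$.

The central limit theorem for coins gives $\mathbb P_P(E)-\mathbb P_Q(E)\ge2\Phi(1/2)-1-3\delta-o(1)$. Therefore $\Phi(1/2)-\Phi(\tau/2)\le3\delta/2$. As $\Phi'\ge1/3$ on $[0,1/2]$, we get $\tau\ge1-9\delta$, and so $\tau^2\ge1-18\delta$.

**Part 3.** Assume that $\mathbb EN_t<\infty$. Let $Q$ instead mix $P$, with weight $\tau$, and the point mass at $0$. Then $\mathrm{KL}(P,Q)\le\log(1/\tau)$. Wald's identity and data processing give
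$$
\mathbb EN_t\cdot\log(1/\tau)\ge t\,\mathrm{kl}(p,\tau p).
$$
Letting $\tau\to0$ yields $\mathbb EN_t\ge tp$. By symmetry, $\mathbb EN_t\ge t(1-p)$. ∎

## D Proofs of the bandit results

### D.1 Proof of Corollary 5

When an action is first requested, draw the whole run of its Bernoulliser together with a maximally coupled sequence of ideal coins, using fresh randomness. Run on the ideal coins, $\mathtt A$ faces the Bernoulli bandit, and the wrapped run agrees with it unless a coupling fails.

By Theorem 3, the coupling or the cost bound of the $k$th action fails with conditional probability at most $\delta/(2k^2)$. Take a union bound, and use $k,m_a\le t$ inside the logarithm. ∎

### D.2 Proof of Theorem 6

Since $N_t\ge\sqrt{t/10}$, at most $10\sum_an_a^2\le10n^2$ rounds are completed before the $n$th pull. So at most $T$ rounds have begun. Work on the intersection of the event in the hypothesis with that of Corollary 5.

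First consider the actions for which at least half of the $m_a$ requests fall outside $I$. Their regret is at most $\sum4m_a\le8J$.

For the other actions, put $G_a=m_a\,\mathrm{kl}(\eta(a),\eta_\star)$, so that $\sum_aG_a\le2\Gamma$. We may discard those with $\Delta_a=0$. For the rest,
$$
\mathrm{kl}(\eta(a),\eta_\star)=\int_{\eta_\star}^{\eta(a)}\frac{\eta(a)-x}{x(1-x)}\,dx\ge\frac{\Delta_a^2}{2(v_a+\Delta_a)}.
$$
If $\Delta_a\ge v_a$, this gives $n_a\Delta_a\le4m_a\Delta_a\le16G_a$.

If $\Delta_a<v_a$, it gives $m_a\Delta_a^2/v_a\le4G_a$. Now $n_a$ is at most twice the larger of the two terms in Corollary 5, so
$$
n_a^2\le C\frac{m_a}{v_a}\big(n_aV_a+\log(T/\delta)\big),\qquad\text{and hence}\qquad n_a\Delta_a\le C\sqrt{G_a\big(n_aV_a+\log(T/\delta)\big)}.
$$
There are at most $k$ such actions. Summing with Cauchy–Schwarz completes the proof. ∎

### D.3 Proof of Theorem 7

We verify the hypothesis of Theorem 6 on the Bernoulli bandit. We use three results from Appendices B–D of Bakhtiari et al. (2025), each valid for any adaptive choice of actions.

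- *Variance condition.* The variance of $\phi_f(\cdot,a)$ under the cost law of $a$ is at most $(b+4)\bar\phi_f(a)$.
- *Uniform Bernstein inequality.* Put $S_t(f)=\sum_{i<t}\phi_f(B_i,A_i)$. With probability at least $1-\delta$, we have $\sum_{i<t}\bar\phi_f(A_i)\le2S_t(f)+2\beta$ for all $f\in\mathcal F$ and $t\le T$.
- *Counting lemma.* Suppose that a sequence of at most $T$ pairs $(f_t,a_t)$ satisfies $\sum_{i<t}\bar\phi_{f_t}(a_i)\le\beta'$ for all $t$. Then at most $(\beta'/\sigma+1)\dim^\sigma(\sigma)+1$ of the values $\bar\phi_{f_t}(a_t)$ exceed $\sigma$. If none does, their sum is at most $(b+\beta'\log(1+bT))\dim^\sigma(1/T)+b+1$.

**Optimism.** Work on the event of the uniform Bernstein inequality. There $S_t(f)\ge-\beta$ for all $f$, so $0\le D_t(\eta)\le\beta$. Since $S_t(f)=D_t(f)-D_t(\eta)$,
$$
D_t(f)-\beta\le S_t(f)\le D_t(f). \tag{9}
$$
The function $\eta$ is feasible whenever a pair is selected, so $f_t(A_t)\le\eta_\star\le\eta(A_t)$. Thus $\mathrm{kl}(\eta(A_t),\eta_\star)\le\bar\phi_{f_t}(A_t)$.

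**Localisation.** In every round $D_t(f_t)\le3\beta$, so $\sum_{i<t}\bar\phi_{f_t}(A_i)\le8\beta$. Let $I=\{t\le T:\bar\phi_{f_t}(A_t)\le\sigma\}$. Apply the counting lemma first to all rounds and then to the subsequence $I$. This gives
$$
T-|I|\le(8\beta/\sigma+1)\dim^\sigma(\sigma)+1=:J,\qquad\sum_{t\in I}\bar\phi_{f_t}(A_t)\le\Gamma^\sigma .
$$

**Number of actions.** Membership of $t$ in $I$ is known before $B_t$ is drawn. Apply the exponential supermartingale form of Freedman's inequality with parameter $1/(3b+4)$, together with the variance condition. With probability at least $1-\delta$, for all $u\le T$,
$$
\sum_{t\in I,\,t\le u}\phi_{f_t}(B_t,A_t)\le2\sum_{t\in I,\,t\le u}\bar\phi_{f_t}(A_t)+(3b+4)\log(1/\delta). \tag{10}
$$
The right-hand side is at most $2\Gamma^\sigma+\beta$.

Call the rounds between consecutive selections a *phase*. Each phase lies wholly inside or wholly outside $I$. By (9), $S_t(f)$ is at most $\beta$ when $f$ is selected and exceeds $2\beta$ when $f$ is replaced. So each completed phase in $I$ adds more than $\beta$ to the left-hand side of (10).

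Taking $u$ at the end of the last such phase, we find that $I$ contains at most $2\Gamma^\sigma/\beta+2\le4\Gamma^\sigma/\beta=:k$ phases, and hence at most $k$ distinct actions. Apply Theorem 6 with $\delta'=2\delta$, noting that $k\log(T/\delta)\le4\Gamma^\sigma$. ∎

### D.4 Proof of Corollary 8

For the logistic class, Bakhtiari et al. show that one may take $b=4S$, that $\mathcal N\le(1+8ST)^d$, and that $\dim^\sigma(\omega)\le Cd\log(1+S^2/\omega)$ whenever $0<\omega\le\sigma\le1/(4\kappa)$.

If $T<4\kappa$, then $R_n\le n<4\kappa$. Otherwise take $\sigma=1/(4\kappa)$. Then $\beta\le CSdL$ and $\dim^\sigma(\sigma)\le\dim^\sigma(1/T)\le CdL$, so $\Gamma^\sigma\le CSd^2L^3$. Substituting into Theorem 7 gives the result. ∎
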